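\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\GDd}{\mathrm G(D,d)}
\newcommand{\op}{\mathrm{op}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{Sp}

\title{Polynomial-Time Recovery of the Global $\ell_0$ Subspace\\
among Arbitrarily Many Subspaces with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider points drawn from a mixture of uniform distributions on the unit spheres of $d$-dimensional subspaces of $\R^D$, together with any fraction of uniform outliers. We show that every subspace of mixture weight at least $\alpha$ can be recovered exactly, with overwhelming probability, using a number of points and arithmetic operations polynomial in $D/\alpha$. Nothing is assumed about the other subspaces. They may be exponentially many or form a continuum, carry almost all of the weight, and accumulate at the subspace to be recovered. In particular, the most significant subspace of Lerman and Zhang can be found efficiently for any fraction of outliers, which answers their question. So can the global $\ell_0$ subspace, which $\ell_p$ minimization can miss for every $p>0$. The proof introduces a random reduction of the codimension that preserves the model, and a critical branching process that follows one normal space through arbitrarily many scales.
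\end{abstract}

\section{Introduction}

Robust subspace recovery asks for a subspace that contains a substantial part of a data set whose other points are corrupted. The natural target is the \emph{global $\ell_0$ subspace}, that is, the $d$-dimensional subspace containing the most points. For arbitrary data, finding it is hard under the small set expansion hypothesis~\cite{HM}. One therefore restricts either the fraction of the corrupted points or their distribution.

Lerman and Zhang~\cite{LZ} took the second route. In their model, subspaces $L_1^*,\dots,L_K^*$ carry spherically uniform distributions with weights $\alpha_1,\dots,\alpha_K$, and uniform outliers carry any weight $\alpha_0<1$. They proved that for $0<p\le1$ the subspace $L_1^*$ minimizes $\sum_x\dist(x,L)^p$ with overwhelming probability, provided that it is \emph{most significant}:
\begin{equation}\label{eq:ms}
\alpha_1>\alpha_2+\dots+\alpha_K .
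\end{equation}
The minimization is non-convex, and they asked whether every procedure that achieves exact recovery in this model, for arbitrarily large fractions of outliers, has to be inefficient~\cite[\S4.4]{LZ}. They also observed that $\ell_p$ minimization may fail if $\alpha_1$ is merely the largest of $\alpha_1,\dots,\alpha_K$~\cite[\S1.1]{LZ}.

Here we give a polynomial-time algorithm for this model that does not need~\eqref{eq:ms}. Its cost depends only on $D$ and on the weight of the subspace sought.

\subsection{Recovering One Subspace and its Difference from Learning the Mixture}\label{sec:diff}

One might try to find $L_1^*$ by learning all $K$ components. The cost of this grows with $K$, whereas we want a cost that does not involve $K$ at all. If $K$ is exponential in $D$, a sample of polynomial size may contain at most one point from each competing subspace. Those subspaces then act as structured outliers. They can be neither learned nor removed, and groups of them can outweigh $L_1^*$ at every accuracy up to an exponentially small one.

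In the limit the mixture is not even identifiable. For example, the uniform distribution on $\mathbb S^3$ is the average over all $2$-subspaces of $\R^4$, and also the average over the complex lines of $\mathbb C^2$. The atoms of the mixing measure do remain identifiable, and it is these that we compute.

\subsection{Background and Related Work}

For a single subspace, Hardt and Moitra~\cite{HM} gave an efficient algorithm under a general position assumption when the inlier fraction exceeds $d/D$. Tyler's M-estimator has its phase transition at the same fraction~\cite{LZ26}. Smaller fractions can be handled when the outliers are randomly perturbed~\cite{BCPV}. The $\ell_1$ energy has been minimized by geodesic gradient descent~\cite{MZL} and by iteratively reweighted least squares~\cite{FMS,LLMZ}. In particular, \cite{MZL} covers any fixed fraction of spherically symmetric Gaussian outliers when $K=1$. These guarantees require the inliers to dominate the alignment of the remaining points.

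List-decodable subspace recovery~\cite{RY,BK} allows arbitrary outliers, so it applies to our model for every $K$. Bakshi and Kothari~\cite{BK} reach Frobenius error $O(1/\alpha)$ in fixed polynomial time, but small error costs $D^{\mathrm{poly}(1/\alpha)}$. Subspace clustering methods such as the one analyzed in~\cite{SC} tolerate uniform outliers, but they require conditions on the affinities of the subspaces.

The closest results concern codimension one. For separated mixtures of $K$ hyperplanes or linear regressions, Chen, Li and Song~\cite{CLS} obtained time subexponential in $K$, and Diakonikolas and Kane~\cite{DK20} obtained quasi-polynomial time. Very recently, noiseless mixtures of linear regressions were recovered exactly in time polynomial in the dimension, $K$ and the inverse of the smallest weight~\cite{MLR}. We treat every codimension and need no bound on $K$ or on the other weights.

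Several of our tools come from this literature. Descent guided by the Fourier transform of the data appears in~\cite{CLS}. Building an implicit basis for moments of logarithmic order, one degree at a time, is due to Liu and Li~\cite{LL} and was generalized in~\cite{DK25}. A related truncation without a bound on the rank is used in~\cite{prod}. Rounding by Gaussian vectors that are favorably biased with probability $e^{-O(\mathrm{degree})}$ goes back to~\cite{BKS}. Our sketch is a Johnson--Lindenstrauss map~\cite{JL}, and our search is in the spirit of ``go with the winners''~\cite{AV}. To our knowledge, the reweighted sketch of Proposition~\ref{prop:sketch} and the branching process of Proposition~\ref{prop:branch} are new.

\subsection{Basic Conventions and Notation}

Let $1\le d<D$ and let $\GDd$ be the set of $d$-dimensional linear subspaces of $\R^D$, or $d$-subspaces. For a subspace $L$, let $P_L$ be the orthogonal projector onto $L$ and $Q_L=I-P_L$. We write $\hat P,\hat Q$ when $L=\hat L$. The uniform distribution on the unit sphere of $L$ is $\mu_L$, and $\gamma_L=N(0,P_L)$. We use $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\op$ for the operator norm. For $d$-subspaces with principal angles $\theta_i$, put
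\[
\delta(L,L')=\sum_i\sin^2\theta_i=|Q_{L'}P_L|^2=\tfrac12|P_L-P_{L'}|^2 .
\]
Thus $\sqrt\delta$ is a metric. The letters $C,c$ denote positive constants, which are universal unless we say otherwise.

We count operations on real numbers at unit cost. These include comparisons, elementary functions and the generation of Gaussian variables. An eigendecomposition of a symmetric matrix counts as polynomially many operations.

\subsection{Setting of This Paper}

A \emph{spherical mixture of $d$-subspaces} is a measure
\begin{equation}\label{eq:model}
\mu=\int_{\GDd}\mu_L\di\pi(L),
\end{equation}
where $\pi$ is any Borel probability measure. The \emph{weight} of $L\in\GDd$ is $\pi(\{L\})$, which equals $\mu(L)$.

The uniform distribution on the sphere of a subspace of dimension larger than $d$ is the average of $\mu_L$ over its $d$-subspaces. Hence~\eqref{eq:model} includes uniform outliers and components of all dimensions between $d$ and $D$. In particular, it includes the noiseless spherically uniform hybrid linear modeling (HLM) measures $\alpha_0\mu_{\R^D}+\sum_i\alpha_i\mu_{L_i^*}$ of~\cite{LZ}.

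\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a randomized algorithm with the following property. Let $\mu$ be any spherical mixture of $d$-subspaces of $\R^D$ and let $0<\alpha\le1$. Given $d$, $\alpha$ and $N\ge(D/\alpha)^C$ independent points from $\mu$, the algorithm performs at most $N^C$ operations and outputs a list of $d$-subspaces. With probability at least
\[
1-\exp\bigl(-N(\alpha/D)^C\bigr),
\]
the list contains every $d$-subspace of weight at least $\alpha$ and none of weight less than $\alpha/2$.
\end{theorem}

Recovery is exact, and no distance between subspaces enters the bounds. For the model of~\cite{LZ} we obtain the following statement.

\begin{theorem}\label{thm:l0}
Let $\mu=\alpha_0\mu_{\R^D}+\sum_{i=1}^K\alpha_i\mu_{L_i^*}$, where the $L_i^*\in\GDd$ are distinct and $K$ is arbitrary. Suppose that $\alpha_1\ge\alpha$ and $\alpha_1-\alpha_i\ge\alpha$ for all $i\ge2$. Then $L_1^*$ can be computed with the sample size, cost and probability of Theorem~\ref{thm:main}.
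\end{theorem}

\subsection{Relevance of Theory}

Under~\eqref{eq:ms} we may take $\alpha=\alpha_1-\sum_{i\ge2}\alpha_i$. By~\cite[Theorem~1.1]{LZ}, the output is then a global $\ell_p$ subspace with overwhelming probability for each $0<p\le1$. So the question in~\cite[\S4.4]{LZ} has a negative answer, even when the inlier fraction is an inverse polynomial in $D$. Moreover, condition~\eqref{eq:ms} is a limitation of the $\ell_p$ energy and not of efficient recovery. The exponent $C$ is very large, so the theorems are statements about complexity and do not provide a practical method.

\subsection{Additional Results and Structure of the Paper}

In \S\ref{sec:add} we state the four propositions from which the algorithm is built. We prove them, and then the main theorems, in \S\ref{sec:proofs}. Open problems appear in \S\ref{sec:disc}, and three lemmata on polynomials are proved in the appendix.

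\section{Additional Theory}\label{sec:add}

\subsection{Sources, Queries and Guesses}

Let $n=\max(\lceil D/\alpha\rceil,n_0)$, where $n_0$ is a large universal constant, and let $T=\lceil\log n\rceil$. Thus $e^{O(T)}$ means polynomial in $D/\alpha$. Throughout, $L^*$ is a fixed subspace to be recovered.

For a measure $\pi$ of mass at most $1$ on $d$-subspaces, let $\nu_\pi=\int\gamma_L\di\pi(L)$. A \emph{source} for $\pi$ is a routine that at each call returns either nothing or an independent point, the point having sub-probability law $\nu_\pi$. Multiplying the data points by independent $\chi_d$-distributed radii gives a source for the measure $\pi$ in~\eqref{eq:model}. A source has \emph{defect} $\eta$ if its law is only within $\eta$ of $\nu_\pi$ in total variation norm.

A \emph{query of tolerance $\eta$} asks for $\int\E F\di\nu_\pi$ to within $\eta$, where $F$ is a computable and possibly randomized function with $|F|\le1$. By Hoeffding's inequality, a source of defect $\eta/2$ answers it with $O(n/\eta^2)$ calls, except with probability $2^{-n}$. If only $\int\E|F|^2\di\nu_\pi\le A$ is known, we truncate $F$ at level $A/\eta$. A query of tolerance $\eta^2/A$ then gives the integral to within $2\eta$. Integrals against known Gaussian measures are estimated in the same way, without data. The algorithm makes $e^{O(T)}$ such estimates in all, so in the analysis we may assume that each of them is correct.

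We say that an object with a given property \emph{can be guessed} if a procedure using $e^{O(T)}$ operations and calls returns one with probability at least $e^{-O(T)}$. A bounded number of successive guesses is a guess. Repeating a guess $e^{O(T)}$ times gives a list that contains the object except with probability $2^{-n}$.

\subsection{Reduction of the Codimension}

Let $\Gamma$ be a linear map that is injective on $L$, and put
\[
\omega_\Gamma(x)=\exp\bigl((|x|^2-|\Gamma x|^2)/2\bigr),\qquad Z_L=\int\omega_\Gamma\di\gamma_L .
\]
On $L$, the measure $\omega_\Gamma\gamma_L$ has density proportional to $e^{-|\Gamma x|^2/2}$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:push}
\Gamma\text{ maps }\omega_\Gamma\gamma_L\text{ to }Z_L\gamma_{\Gamma L},\qquad
Z_L\ge\exp\bigl((d-|\Gamma P_L|^2)/2\bigr).
\end{equation}
So a linear map preserves the model whenever $\omega_\Gamma$ can serve as an acceptance probability. This is clear if $\Gamma$ is expanding. The main observation of this paper is that it also works for a random map with a very large kernel.

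Let $\Lambda\le2n$ be a positive integer and let $m=T\Lambda^4$. Let $G$ be an $m\times D$ matrix with independent $N(0,1/m)$ entries. The \emph{sketch} around a known $\hat L\in\GDd$ is
\[
\Gamma x=\bigl(\hat Px,\ \sqrt{1+1/\Lambda}\;G\hat Qx\bigr)\in\hat L\oplus\R^m\cong\R^{d+m}.
\]
We say that $\Gamma$ \emph{preserves} a subspace $V$ if $|v|/2\le|\Gamma v|\le2|v|$ for all $v\in V$.

\begin{proposition}\label{prop:sketch}
Let $\Lambda\ge C$.
\begin{enumerate}
\item[(a)] A fixed subspace $V$ with $|\hat QP_V|^2\le T\Lambda^2$ is preserved with probability at least $1-2e^{-T\Lambda^2}$.
\item[(b)] Suppose that $\pi(\{L^*\})\ge e^{-2T}$ and $\delta(L^*,\hat L)\le T\Lambda$. With probability at least $0.9$ over $G$, the map $\Gamma$ preserves $L^*$ and a source for $\pi$ yields a source of defect $e^{-T\Lambda/9}$ for a measure $\pi'$ on $\mathrm G(d+m,d)$ such that
\begin{equation}\label{eq:tail}
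\pi'(\{\Gamma L^*\})\ge e^{-4T},\qquad
\int\exp\Bigl(\frac{\delta(L,\hat L)}{128\Lambda}\Bigr)\di\pi'(L)\le1 .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Local Estimates in the Reduced Space}

After sketching, the codimension and the current error, both measured in units of $T$, are polynomially related. This is what makes the next estimates possible.

\begin{proposition}\label{prop:local}
Let $2\le\Lambda\le2n$ and $m=T\Lambda^4$. Let $\pi$ be a measure of mass at most $1$ on $\mathrm G(d+m,d)$ with $\pi(\{L^*\})\ge e^{-4T}$, accessed only through queries.
\begin{enumerate}
\item[(a)] For each $0<\epsilon<1$ there is $C_\epsilon$ with the following property. Suppose that $\Lambda\ge C_\epsilon$ and that $\pi$ satisfies the second inequality in~\eqref{eq:tail} for a known $\hat L$. Then a subspace $\tilde L$ with $\delta(\tilde L,L^*)\le\epsilon T\Lambda$ can be guessed using tolerance $e^{-C_\epsilon T}$. The implied constants depend only on $\epsilon$.
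\item[(b)] There is a procedure that, given $w$, uses tolerance $\Lambda^{-CT}$ and has the following property. For every $u\in(L^*)^\perp$ with $|u-w|\le84\sqrt T$, it guesses a point within $\sqrt T$ of $u$. The implied constants of the guess may depend on $\Lambda$, but $C$ does not.
\end{enumerate}
\end{proposition}

\subsection{From Local Estimates to Global Ones}

The two parts of Proposition~\ref{prop:local} have to be iterated without multiplying the number of candidates at each step.

\begin{proposition}\label{prop:coarse}
There is a universal $\Lambda_1$ such that, given a source for a measure $\pi$ on $\GDd$ with $\pi(\{L^*\})\ge e^{-2T}$, a subspace $\hat L$ with $\delta(\hat L,L^*)\le T\Lambda_1$ can be guessed.
\end{proposition}

\begin{proposition}\label{prop:branch}
Let $\pi$ be as in Proposition~\ref{prop:local} with $\Lambda$ a constant, and let $H\le e^{4T}$ be a positive integer. There is a procedure that uses tolerance $\Lambda^{-CT}$ and, for every unit vector $v\in(L^*)^\perp$, guesses a vector $w$ with
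\[
|P_{L^*}w|\le2,\qquad\ip wv\ge2^H .
\]
\end{proposition}

In Proposition~\ref{prop:branch}, an exponentially accurate normal vector of $L^*$ is obtained with polynomial probability.

\section{Verification of Theory}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Gaussian Estimates}

Let $g$ be a standard Gaussian vector. We use the following known facts.

If $F$ is a polynomial of degree at most $k$ in $g$, then $\|F\|_{L^p}\le(p-1)^{k/2}\|F\|_{L^2}$ for $p\ge2$ (hypercontractivity, see~\cite{Janson}). H\"older's inequality with $p=2+2/k$ then gives, for any random variable $Y$,
\begin{equation}\label{eq:holder}
\|FY\|_{L^2}\le e\,\|F\|_{L^2}\|Y\|_{L^{2k+2}} .
\end{equation}
The Hanson--Wright inequality~\cite{RV} gives
\begin{equation}\label{eq:hw}
\|g^\top Ag-\tr A\|_{L^p}\le C(\sqrt p\,|A|+p\|A\|_\op).
\end{equation}
If $\|A\|_\op\le1$ and $u>0$, then by Gaussian concentration and~\cite[Lemma~1]{LM} each of the inequalities
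\begin{equation}\label{eq:lm}
|Ag|\le|A|+\sqrt{2u},\qquad |Ag|^2\ge|A|^2-2|A|\sqrt u\ge\tfrac12|A|^2-2u
\end{equation}
holds with probability at least $1-e^{-u}$. Finally, for such $A$ and for $G$ as above, the matrix deviation inequality~\cite{LMPV} gives, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:dev}
\sup_{|v|\le1}\bigl||GAv|-|Av|\bigr|\le C(|A|+\sqrt u)/\sqrt m .
\end{equation}

\subsubsection{Homogeneous Polynomials}

Let $\cP_k$ be the space of real homogeneous polynomials of degree $k$. The number of variables is always $e^{O(T)}$. We use the Fock inner product
\[
\ip f{f'}=f(\partial)f'(0)=\E f(\zeta)\overline{f'(\zeta)},
\]
where $\zeta$ is a standard complex Gaussian vector, and write $\|f\|$ for the norm. The adjoint of multiplication by $f$ is $f(\partial)$. Since symmetrizing a tensor does not increase its norm,
\begin{equation}\label{eq:prod}
\|ff'\|\le2^{k/2}\|f\|\|f'\|\qquad\text{if }ff'\in\cP_k .
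\end{equation}
The algorithm stores polynomials as arithmetic circuits and only ever evaluates them.

An element $h$ of $\cP_1$ or $\cP_2$ has the form $h(z)=\ip bz$ or $h(z)=\frac12z^\top Sz$ with $S$ symmetric. We identify it with $b$ or $S$ when writing $|h|$, $\|h\|_\op$ and the Euclidean or Frobenius product $h\cdot h'$. For linear $h$ we set $\|h\|_\op=0$. By~\eqref{eq:holder} and~\eqref{eq:hw}, for homogeneous $f$ of degree at most $2k$, where $k\ge1$,
\begin{equation}\label{eq:mult}
\|hf\|\le C(\sqrt k\,|h|+k\|h\|_\op)\|f\| .
\end{equation}
Put $\Phi_k(\rho)=(1+\rho/k)^k$ and $\Phi_0=1$. This function is nondecreasing in $k$ and satisfies, for $0<\epsilon\le1$,
\begin{equation}\label{eq:phi}
\prod_{j\le k}\Bigl(1+\frac\rho j\Bigr)\le e^k\Phi_k(\rho),\qquad
\Phi_k(\rho+\rho')\le\Phi_k(\rho)\Phi_k(\rho'),\qquad
\Phi_k(\rho)\le\epsilon^{-k}e^{\epsilon\rho}.
\end{equation}
If $\|h\|_\op\le1$, then
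\begin{equation}\label{eq:power}
(|h|^2/2)^k/k!\le\|h^k/k!\|^2\le C^k\Phi_k(|h|^2).
\end{equation}
The upper bound follows by iterating~\eqref{eq:mult}. The lower bound follows because $\sum_kt^k\|h^k/k!\|^2$ equals $e^{t|b|^2}$ in the linear case and $\det(I-tS^2)^{-1/2}=\exp\bigl(\sum_{j\ge1}t^j\tr S^{2j}/(2j)\bigr)$ in the quadratic case.

\subsubsection{Auxiliary Lemmata}

The following lemmata are proved in the appendix. We write $\|M\|_8$ for the Schatten $8$-norm of a quadratic form $M$ on $\cP_k$, that is, the $\ell_8$ norm of its eigenvalues.

\begin{lemma}\label{lem:form}
Let $\xi=b+\Theta g$, where $b$ is real and $\Theta$ is a complex matrix with $p$ columns. Suppose that $S=\Theta\Theta^\top$ is real, $\|S\|_\op\le1$ and $\|\Theta\|_\op^2\le3\tau\le3$. Put $\rho=|b|^2+|S|^2$. Then the form $M[f]=\E|f(\xi)|^2$ on $\cP_k$ satisfies
\[
\|M\|_\op\le C^k\Phi_k(\rho),\qquad\|M\|_8\le C^k\Phi_k(\rho)\Phi_k(\tau^8p).
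\]
\end{lemma}

Let $h\in\cP_r$ with $r\in\{1,2\}$. An \emph{$\eta$-dictionary} for $h$ consists of finite families $\cV_k\subset\cP_{rk}$, $0\le k\le T$, such that the Gram matrix of $\cV_k$ is within $1/2$ of the identity in operator norm and $\dist(h^k/k!,\Sp\cV_k)\le\eta$. Its \emph{size} is the cost of evaluating all its members.

\begin{lemma}\label{lem:dict}
Let $B,B'\ge1$ and $A\ge e^T$. Let $h\in\cP_r$ be unknown, with $|h|\le B\sqrt T$ and $\|h\|_\op\le1$. Suppose that for $1\le k\le T$ there are positive semidefinite forms $M_k$ on $\cP_{rk}$ such that
\begin{enumerate}
\item[(i)] $\ip f{h^k/k!}^2\le A\,M_k[f]$ for all $f$;
\item[(ii)] $\|M_k\|_8\le A$;
\item[(iii)] if $\|f\|,\|f'\|\le2$, then $M_k[f,f']=\int\E F\di\nu_\pi$ for a function $F$ computed from evaluations of $f$ and $f'$, with $\int\E|F|^2\di\nu_\pi\le A$.
\end{enumerate}
Then an $e^{-B'T}$-dictionary for $h$ can be computed with cost and size $A^{C}$ and tolerance $A^{-C}$, where $C$ depends only on $B$ and $B'$.
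\end{lemma}

\begin{lemma}\label{lem:round}
For every $B\ge1$ and $0<\epsilon\le1$ there is $B'$, and then for every $B''$ there is $c>0$, with the following property. Let $h\in\cP_r$ satisfy $|h|\le B\sqrt T$ and $\|h\|_\op\le c$. Given an $e^{-B'T}$-dictionary for $h$ of size at most $e^{B''T}$, one can guess $\hat h$ with $|\hat h-h|\le\epsilon\sqrt T$, without using any data.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:sketch}: A Sketch That Preserves the Model}

Part (a) follows from~\eqref{eq:dev} with $A=\hat QP_V$ and $u=T\Lambda^2$, since the right-hand side of~\eqref{eq:dev} is then at most $2C/\Lambda$.

For (b), write $\lambda=1/\Lambda$, $y=\hat Qx$, $\delta_L=\delta(L,\hat L)$, $\omega=\omega_\Gamma$ and $\omega_0(x)=e^{-\lambda|y|^2/4}$. The new source draws $x$ and returns $\Gamma x$ with probability $\frac12\min(\omega(x),\omega_0(x))$. We will show that taking the minimum changes almost nothing. Note first that
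\begin{equation}\label{eq:om0}
\int\omega_0\di\gamma_L=\prod_i\bigl(1+\tfrac\lambda2\sin^2\theta_i\bigr)^{-1/2}\le e^{-\lambda\delta_L/8}.
\end{equation}

Fix $x$ with $y\ne0$. The variable $W=|Gy|^2/|y|^2$ is distributed as $\chi^2_m/m$, and
\[
\omega(x)=\exp\bigl(|y|^2(1-(1+\lambda)W)/2\bigr).
\]
The event $\omega(x)>\omega_0(x)$ implies $W<1-\lambda/4$. By~\eqref{eq:lm} it has probability at most $e^{-m\lambda^2/64}=e^{-T\Lambda^2/64}$. If moreover $|y|^2\le25T\Lambda^2$, then
\[
\E_G\,\omega(x)^2\le e^{|y|^2}(1+2|y|^2/m)^{-m/2}\le e^{|y|^4/m}\le e^{625T}.
\]
Let $\beta_L$ be the integral of $\omega$ with respect to $\gamma_L$ over the set $\{\omega>\omega_0,\ |y|^2\le25T\Lambda^2\}$. By the Cauchy--Schwarz inequality, $\E_G\beta_L\le e^{-T\Lambda^2/150}$ for large $\Lambda$.

Call $L$ \emph{near} if $\delta_L\le T\Lambda^2$. Call it \emph{good} if it is near, it is preserved by $\Gamma$, and
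\[
\beta_L\le e^{-T\Lambda^2/300},\qquad|G\hat QP_L|^2\le(1+\lambda)\delta_L .
\]
If $\delta_L>0$, then $|G\hat QP_L|^2/\delta_L$ is a convex combination of $\chi_m^2/m$ variables, so it obeys the same Chernoff bound as one such variable. Hence each near $L$ is good except with probability $e^{-cT\Lambda^2}$. By Markov's inequality, with probability at least $0.9$ the subspace $L^*$ is good and the near subspaces that are not good have $\pi$-measure at most $20e^{-cT\Lambda^2}$. Fix such a $G$.

Let $L$ be good. By~\eqref{eq:push}, the probability measure $\omega\gamma_L/Z_L$ is a centered Gaussian with covariance at most $4P_L$. By~\eqref{eq:lm} it gives mass at most $e^{-T\Lambda^2}$ to $\{|y|^2>25T\Lambda^2\}$. Therefore
\begin{equation}\label{eq:clip}
\int\bigl(\omega-\min(\omega,\omega_0)\bigr)\di\gamma_L\le\beta_L+Z_Le^{-T\Lambda^2}.
\end{equation}
With~\eqref{eq:om0} this gives $Z_L\le e^{-\lambda\delta_L/8}+\beta_L+Z_Le^{-T\Lambda^2}$. Since $Z_L$ is finite and $\lambda\delta_L\le T\Lambda$, we conclude that
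\begin{equation}\label{eq:Z}
Z_L\le2e^{-\lambda\delta_L/8}.
\end{equation}

Let $\pi'$ be the image under $L\mapsto\Gamma L$ of the measure $\frac12Z_L\di\pi(L)$ restricted to the good subspaces. By~\eqref{eq:push} and~\eqref{eq:clip}, the near subspaces contribute $O(e^{-cT\Lambda^2})$ to the defect. By~\eqref{eq:om0}, the others contribute at most $e^{-T\Lambda/8}$. So the defect is at most $e^{-T\Lambda/9}$.

For good $L$ we have $P_{\Gamma L}\preceq4\Gamma P_L\Gamma^\top$, whence $\delta(\Gamma L,\hat L)\le4(1+\lambda)^2\delta_L\le16\delta_L$. Now~\eqref{eq:Z} gives the second inequality in~\eqref{eq:tail}. Also $|\Gamma P_{L^*}|^2-d\le3\lambda\delta_{L^*}\le3T$, so $Z_{L^*}\ge e^{-3T/2}$ by~\eqref{eq:push}. This gives the first inequality. \qed

\subsection{Proof of Proposition~\ref{prop:local}: Moments of the Orthogonal Complements}

Let $z,z'$ be standard Gaussian vectors, and let $x\sim N(0,P_L)$ and $g_L\sim N(0,Q_L)$, all independent. For every polynomial $F$ and real vector $w$,
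\begin{equation}\label{eq:dual}
\E\bigl[e^{-i\ip wx}F(z+ix)\bigr]=e^{-|P_Lw|^2/2}\,\E F(P_Lw+g_L).
\end{equation}
Indeed, for $F=e^{\ip t\cdot}$ both sides equal $\exp(|Q_Lt|^2/2+\ip t{P_Lw}-|P_Lw|^2/2)$, and we may differentiate in $t$. Thus the data give access to the moments of a positive mixture of Gaussians on translates of the normal spaces $L^\perp$.

\subsubsection{Proof of Part (a)}

Let $\tau=\Lambda^{-1/2}$, $S_L=\tau(Q_L-\hat Q)$ and $h(z)=\frac12z^\top S_{L^*}z$. Then $\|S_L\|_\op\le\tau$ and $|S_L|^2=2\delta(L,\hat L)/\Lambda$. The hypothesis says that $\int e^{|S_L|^2/256}\di\pi\le1$. In particular $|h|\le32\sqrt T$, and by~\eqref{eq:phi}
\begin{equation}\label{eq:intphi}
\int\Phi_{2T}(|S_L|^2)^2\di\pi(L)\le e^{CT}.
\end{equation}
On $\cP_{2k}$ define
\[
M_k[f]=\int\E|f(\xi_L)|^2\di\pi(L),\qquad\xi_L=\sqrt\tau\,(g_L+i\hat Qz').
\]
We verify the hypotheses of Lemma~\ref{lem:dict} with $A=e^{CT}$.

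Since $\E\xi_L\xi_L^\top=S_L$, we have $\E f(\xi_{L^*})=\ip f{h^k/k!}$, which gives (i).

The vector $\xi_L$ is a linear function of $p=2m$ standard Gaussians, and $\tau^8p=2T$. This is where the reduced codimension is used. Lemma~\ref{lem:form} and~\eqref{eq:intphi} now give (ii).

For real $f,f'$, the product $f(\xi_L)\overline{f'(\xi_L)}$ is a polynomial in $g_L$. By~\eqref{eq:dual} with $w=0$, the integrand in (iii) can be taken to be
\[
\operatorname{Re}f(\xi_+)f'(\xi_-),\qquad\xi_\pm=\sqrt\tau\,(z+ix\pm i\hat Qz').
\]
When $x\sim\gamma_L$, both $\xi_+$ and $\xi_-$ satisfy the hypotheses of Lemma~\ref{lem:form} with $b=0$ and $S=S_L$. The Cauchy--Schwarz inequality, hypercontractivity and~\eqref{eq:intphi} give (iii).

Since $\|h\|_\op\le\Lambda^{-1/2}$, Lemmata~\ref{lem:dict} and~\ref{lem:round} apply once $\Lambda\ge C_\epsilon$. They let us guess a symmetric $\hat S$ with $|\hat S-S_{L^*}|^2\le\epsilon T/2$. The matrix $X=\hat P-\hat S/\tau$ then satisfies $|X-P_{L^*}|^2\le\epsilon T\Lambda/2$. Let $\tilde L$ be the span of its top $d$ eigenvectors, so that $P_{\tilde L}$ is a nearest projector of rank $d$ to $X$. Then $|P_{\tilde L}-P_{L^*}|\le2|X-P_{L^*}|$, that is, $\delta(\tilde L,L^*)\le\epsilon T\Lambda$.

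\subsubsection{Proof of Part (b)}

On $\cP_k$ define
\[
M_k[f]=\sum_{t\in\{0,1/k,\dots,1\}}\int e^{-t^2|P_Lw|^2/2}\,\E f(tP_Lw+g_L)^2\di\pi(L).
\]
These forms do not depend on $u$. Put $b=w-u$ and $h(z)=\ip bz$. We verify the hypotheses of Lemma~\ref{lem:dict} with $A=\Lambda^{CT}$.

Let $\psi(t)=\E f(tb+g_{L^*})$. Since $P_{L^*}b=P_{L^*}w$, the law of $tb+g_{L^*}$ has a density with respect to that of $tP_{L^*}w+g_{L^*}$, and this density has second moment $e^{t^2|Q_{L^*}b|^2}$. By the Cauchy--Schwarz inequality,
\[
\psi(j/k)^2\le e^{4T+|b|^2}M_k[f]\qquad(0\le j\le k).
\]
The function $\psi$ is a polynomial of degree at most $k$, and its coefficient of $t^k$ is $f(b)=\ip f{h^k/k!}$. Taking a $k$-th finite difference gives $|f(b)|\le(2e)^k\max_j|\psi(j/k)|$. This proves (i).

We have $\Phi_k(m)\le(1+\Lambda^4)^T$, and $e^{-\rho/2}\Phi_k(\rho)\le2^k$ for all $\rho\ge0$. So (ii) follows from Lemma~\ref{lem:form} with $\tau=1$, $p=m$ and $\rho=t^2|P_Lw|^2+m$.

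For (iii), by~\eqref{eq:dual} we may take the integrand $\operatorname{Re}\sum_te^{-it\ip wx}(ff')(z+ix)$. We bound its second moment by~\eqref{eq:prod} and Lemma~\ref{lem:form}, with $b=0$ and $S=Q_L$.

Now apply Lemmata~\ref{lem:dict} and~\ref{lem:round} with $B=84$ and $\epsilon=1$. The constant $B'$ is universal and the rounding uses no data, so the tolerance is $\Lambda^{-CT}$ with $C$ universal. \qed

\subsection{Proof of Proposition~\ref{prop:coarse}: Lifting and Voting}

\subsubsection*{Step 1: Improving One Estimate}

Suppose that $\delta(\hat L,L^*)\le T\Lambda$, where $\Lambda_1\le\Lambda\le2n$ and $\Lambda_1$ is large. We show that a subspace $L'$ with $\delta(L',L^*)\le T\Lambda/100$ can be guessed, with universal implied constants.

Let $\epsilon=10^{-7}$ and $s=\epsilon T\Lambda$. We may assume that $s\ge8T$. Sketch around $\hat L$. For large $\Lambda_1$ the defect $e^{-T\Lambda/9}$ is less than half of the tolerance $e^{-C_\epsilon T}$. By Propositions~\ref{prop:sketch} and~\ref{prop:local}(a), we can therefore guess $\tilde L$ with $\delta(\tilde L,\Gamma L^*)\le s$. It remains to return to $\R^D$.

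By Proposition~\ref{prop:sketch}(a) and Markov's inequality, we may also assume the following, at the cost of a constant factor in the probability. The near subspaces that are not preserved have $\pi$-measure at most $e^{-s}$, and the points $x$ for which $L^*+\R x$ is not preserved have $\nu_\pi$-measure at most $e^{-s}$. Consider the computable set
\[
\Omega=\{x\in\R^D:\ |\hat Qx|^2\le4T\Lambda,\ \ |Q_{\tilde L}\Gamma x|^2\le16s\}.
\]
Markov's inequality gives $\gamma_{L^*}(\Omega)\ge1/2$, so $\nu_\pi(\Omega)\ge e^{-2T}/2$.

If $L$ is not near, then $\gamma_L(\Omega)\le e^{-s}$ by~\eqref{eq:lm}. If $L$ is preserved, then~\eqref{eq:lm} gives $|(Q_{\tilde L}-Q_{\Gamma L^*})\Gamma x|\le4\sqrt{2s}$ outside a set of $\gamma_L$-measure $e^{-s}$. Hence, outside a set of $\nu_\pi$-measure $4e^{-s}$, every $x\in\Omega$ satisfies
\[
\dist(x,L^*)\le2\dist(\Gamma x,\Gamma L^*)\le2(4+4\sqrt2)\sqrt s\le20\sqrt s .
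\]
The integral of $|x|^2$ over the exceptional set is at most $4De^{-s/2}\le\nu_\pi(\Omega)$. Thus
\[
\int_\Omega\dist(x,L^*)^2\di\nu_\pi\le401s\,\nu_\pi(\Omega).
\]

Estimate $\int_\Omega xx^\top\di\nu_\pi$ to accuracy $e^{-CT}$, and let $L'$ be the span of the top $d$ eigenvectors. The last inequality then holds for $L'$ with $402$ in place of $401$. Consequently the set
\[
\{x:\dist(x,L^*)^2+\dist(x,L')^2\le1700s\}
\]
has $\nu_\pi$-measure at least $\nu_\pi(\Omega)/2>e^{-3T}$. It therefore has $\gamma_L$-measure greater than $e^{-3T}$ for some $L$. By~\eqref{eq:lm}, both $\delta(L,L^*)$ and $\delta(L,L')$ are at most $3400s+12T$. The triangle inequality gives $\delta(L',L^*)\le4(3400s+12T)\le T\Lambda/100$.

\subsubsection*{Step 2: Keeping the List Short}

We maintain a list of at most $e^{3T}$ subspaces, one of which satisfies $\delta(\hat L,L^*)\le T\Lambda$. Initially the list consists of one arbitrary subspace, and $\Lambda$ is the least power of two that is at least $D$.

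While $\Lambda>\Lambda_1$, repeat Step~1 for each member of the list. This gives at most $e^{C_1T}$ candidates, with $C_1$ independent of $\Lambda_1$. Except with probability $2^{-n}$, one candidate $L'$ has $\delta(L',L^*)\le T\Lambda/100$. Now call the source $\lfloor e^{3T}\rfloor$ times, and let each returned point select the candidate nearest to it. The selected candidates form the new list.

For $x\sim\gamma_{L^*}$, Markov's inequality and~\eqref{eq:lm} show that, with probability at least $1/2$,
\[
|Q_{L'}x|^2\le T\Lambda/25,\qquad
|Q_Lx|^2\ge\tfrac12\delta(L,L^*)-2(C_1+1)T\ \text{ for all candidates }L .
\]
The candidate selected by such a point has $\delta(L,L^*)\le2T\Lambda/25+4(C_1+1)T\le T\Lambda/2$, provided $\Lambda_1$ is large. Such a point is drawn except with probability $e^{-n/4}$. So we may halve $\Lambda$. When $\Lambda\le\Lambda_1$, we return a random member of the list. \qed

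\subsection{Proof of Proposition~\ref{prop:branch}: A Critical Branching Process}

\subsubsection{Outline of the Proof}

Let $U=(L^*)^\perp$ and $\sigma=12\sqrt T$. We repeatedly double a vector near $U$ and correct it by Proposition~\ref{prop:local}(b). This produces a tree of vectors. We cannot tell which branches follow $U$ and which follow other normal spaces, and a greedy choice could lose $U$. However, all normal spaces have the same dimension $m$. Hence no part of the tree grows faster than by a factor $2^m$ per level, and the part that follows $U$ attains this rate. Keeping each branch with probability $2^{-m}$ makes the process critical.

\subsubsection{A Packing Bound}

Let
\[
\phi(w)=\int\cos\ip wx\di\nu_\pi(x)=\int e^{-|P_Lw|^2/2}\di\pi(L).
\]
We \emph{accept} $w$ if a query for $\phi(w)$ with tolerance $e^{-5T}$ returns at least $2e^{-5T}$. Every point within $\sqrt T$ of $U$ is accepted, since $\phi\ge e^{-9T/2}$ there. Conversely, an accepted point satisfies
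\[
\pi\{L:|P_Lw|\le\sigma/3\}\ge e^{-5T}-e^{-8T}\ge e^{-6T}.
\]
Consider a $\sigma$-separated set of accepted points in a ball of radius $R\sigma$, where $R\ge1$. For a fixed $L$, those of its points with $|P_Lw|\le\sigma/3$ have $\sigma/3$-separated projections onto the $m$-dimensional space $L^\perp$. So there are at most $(7R)^m$ of them. Integrating over $L$, we find that
\begin{equation}\label{eq:pack}
\text{the set has at most }e^{6T}(7R)^m\text{ points.}
\end{equation}

\subsubsection{The Full Tree}

First guess a root $w_0$ within $\sigma$ of $u_0=7\sigma v$, by Proposition~\ref{prop:local}(b) with $w=0$. We condition on success and define a random tree of depth $H$. This tree is too large to be computed.

Each node $w$ at level $k$ makes $J$ independent runs of Proposition~\ref{prop:local}(b) with input $2w$. Here $J=e^{O(T)}$ is chosen so that each fixed point of $U$ within $4\sigma$ of $2w$ is approximated to within $\sqrt T$, except with probability $1/(8H)$. The outputs that are accepted and lie within $5\sigma$ of $2w$ are \emph{candidates} with parent $w$.

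A candidate is \emph{sparse} if at most $16JH$ candidates of its level, counted with multiplicity and with any parent, lie within $\sigma$ of it. All sparse candidates become nodes of level $k+1$. Every other candidate becomes a node independently with probability $1/(2J)$.

\emph{Upper bounds.} Apply~\eqref{eq:pack} to a maximal $\sigma$-separated set of sparse candidates in a ball of radius $R\sigma$. It follows that the ball contains at most $N_0R^m$ sparse candidates, where $N_0=16JHe^{6T}7^m$. The other candidates contribute on average at most half a node for each parent. If $R\ge5$, then the parents of the candidates in the ball lie in a fixed ball of radius $(R+5)\sigma/2\le R\sigma$. By induction on the level, with $N_1=2N_016^m=e^{O(T)}$,
\begin{equation}\label{eq:ball}
\E\,\#\{\text{nodes of level $k$ in a fixed ball of radius }16\sigma\}\le N_1 .
\end{equation}
The descendants of a node $w$ after $j$ levels lie within $5\sigma(2^j-1)$ of $2^jw$. Their number $D_j$ therefore satisfies $\E D_j\le N_0(5\cdot2^j)^m+\frac12\E D_{j-1}$. Hence, whatever the configuration at the level of $w$,
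\begin{equation}\label{eq:desc}
\E D_j\le N_12^{jm}.
\end{equation}

\emph{Lower bound.} The \emph{window} of a node is the set of nodes of its level within $11\sigma$ of it. A node is \emph{crowded} if its window has more than $8HN_1$ members. A node of level $H$ is \emph{successful} if it lies within $2\sigma$ of $U$ and neither it nor any ancestor is crowded.

Fix $u\in U$ with $|u-u_0|\le\sigma$, so that the root is within $2\sigma$ of $u$. Suppose that some node of level $k$ is within $2\sigma$ of $2^ku$. Except with probability $1/(8H)$, there is then a candidate within $\sigma$ of $2^{k+1}u$. If it is sparse, it becomes a node. Otherwise one of the more than $16JH$ candidates within $\sigma$ of it becomes a node, except with probability $e^{-8H}\le1/(8H)$. So with probability at least $3/4$, some node of level $H$ is within $2\sigma$ of $2^Hu$.

The ancestor at level $k$ of such a node is within $5\sigma$ of $2^ku$, so its window lies within $16\sigma$ of $2^ku$. By~\eqref{eq:ball} and Markov's inequality, with probability at least $7/8$ none of these $H$ balls contains more than $8HN_1$ nodes. Thus $2^Hu$ is within $2\sigma$ of a successful node with probability at least $1/2$.

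As $u$ varies, $2^Hu$ fills a ball of radius $2^H\sigma$ in $U$. Comparing $m$-dimensional volumes gives
\begin{equation}\label{eq:succ}
\E\,\#\{\text{successful nodes}\}\ge2^{Hm-m-1}.
\end{equation}

\subsubsection{Exploring the Tree}

The root is \emph{active}, and each child of an active node is active independently with probability $2^{-m}$. The algorithm computes only the active nodes and their windows.

This is possible because the window of $w$ suffices to generate the children of $w$ and their windows. Indeed, those windows lie within $16\sigma$ of $2w$. They depend only on the candidates within $17\sigma$ of $2w$, and the parents of these candidates lie within $11\sigma$ of $w$.

We let each active node keep a private copy of its window and evolve it with fresh randomness. Along any one line of descent, the windows have the same law as in the full tree, so the expectations above remain valid. Different active nodes of the same level now have independent futures, given their windows.

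Let $X$ be the number of active nodes of level $H$, and let $X'\le X$ count the successful ones. By~\eqref{eq:succ}, $\E X'\ge2^{-m-1}$. By~\eqref{eq:desc}, an active node has on average at most $N_1$ active descendants at any later level. Splitting pairs of nodes according to their last common ancestor, which has at most $J$ children, we obtain $\E X^2\le N_1+HJ^2N_1^3$. Therefore
\[
\Pr(X'>0)\ge\frac{(\E X')^2}{\E X^2}\ge\frac{2^{-2m-2}}{N_1+HJ^2N_1^3}=:p_0=e^{-O(T)} .
\]

The algorithm abandons crowded nodes, and it stops if it has created more than $2(H+1)N_1/p_0$ active nodes. It thus uses $e^{O(T)}$ operations, and by Markov's inequality it still reaches a successful node with probability at least $p_0/2$. It returns $w/\sigma$ for a random active node $w$ of level $H$. A successful node has $|P_{L^*}w|\le2\sigma$ and $|w-2^Hu_0|\le6\sigma2^H$, whence $\ip wv\ge\sigma2^H$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:l0}: From Normal Vectors to Exact Recovery}

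Fix a subspace $L^*$ of weight at least $\alpha$, and let $H=4n^3$.

\subsubsection*{Step 1: Separating a Point from $L^*$}

Suppose that we have a source for a measure on $\GDd$ that gives $L^*$ weight at least $e^{-2T}$. We claim that a single procedure guesses, for each fixed $x\in\R^D$, a vector $w$ with
\begin{equation}\label{eq:sep}
|P_{L^*}w|\le4,\qquad\ip wx\ge2^{H-1}\dist(x,L^*)-4|x| .
\end{equation}
Choose a constant integer $\Lambda\ge\Lambda_1$ so large that $e^{-T\Lambda/9}\le\Lambda^{-CT}/2$, with $C$ as in Proposition~\ref{prop:branch}. Guess $\hat L$ by Proposition~\ref{prop:coarse} and sketch around it. With probability at least $1/2$, the conclusion of Proposition~\ref{prop:sketch}(b) holds and $L^*+\R x$ is preserved. Apply Proposition~\ref{prop:branch} in the reduced space, with $v$ in the direction of $Q_{\Gamma L^*}\Gamma x$ (or arbitrary if this is zero). If $w'$ is the vector obtained, then $w=\Gamma^\top w'$ satisfies~\eqref{eq:sep}.

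\subsubsection*{Step 2: Removing the Dependence on Distances}

Set aside a set $\mathcal X$ of $n^3$ data points. Except with probability $o(1)$, at least $n^2D/2$ of them lie in $L^*$, and these satisfy $\sum xx^\top\succeq P_{L^*}$. We assume this.

Let $\mathcal X\cap L^*\subseteq\mathcal Y\subseteq\mathcal X$. Let $\hat L$ be a least squares $d$-subspace for $\mathcal Y$, with residual $\kappa^2=\sum_{x\in\mathcal Y}|\hat Qx|^2$. Then $\delta(\hat L,L^*)\le\kappa^2$. Hence $\kappa=0$ if and only if $\mathcal Y\subset L^*$, and in that case $\hat L=L^*$.

Suppose that $\kappa>0$. Since $\hat L$ is optimal, some $x\in\mathcal Y$ has $\dist(x,L^*)\ge\kappa n^{-3/2}$. Put $\Delta=\hat P+\max(1,1/\kappa)\hat Q$. Then
\[
\omega_\Delta\le1,\qquad|\Delta P_{L^*}|^2\le d+1,\qquad\|\Delta P_{L^*}\|_\op\le\sqrt2,\qquad|\Delta x|\le2 .
\]
By~\eqref{eq:push}, accepting points with probability $\omega_\Delta$ and applying $\Delta$ gives an exact source in which $\Delta L^*$ has weight at least $\alpha e^{-1/2}\ge e^{-2T}$.

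Let $v$ be the unit vector in the direction of $Q_{L^*}x$. Then $|\hat Pv|\le\kappa$, so $\Delta^{-1}v$ is a normal vector of $\Delta L^*$ of length at most $2\kappa$. Therefore
\[
\dist(\Delta x,\Delta L^*)\ge\frac{\ip vx}{2\kappa}\ge\frac1{2n^{3/2}} .
\]
Apply Step~1 to the new source and multiply the output by $\Delta$. By repetition we obtain a list $\mathcal W(\mathcal Y)$ of $e^{O(T)}$ vectors. Except with probability $2^{-n}$, it contains a vector $w$ with
\begin{equation}\label{eq:witness}
|P_{L^*}w|\le6,\qquad\max_{x\in\mathcal Y}\ip wx\ge2^H/n^2 .
\end{equation}

\subsubsection*{Step 3: Certifying Outliers with One Inlier}

Draw one further point $x_0$ from the original source. With probability at least $\alpha$ it lies in $L^*$, and it then has law $\gamma_{L^*}$. We condition on this event.

Start with $\mathcal Y=\mathcal X$. While $\kappa>0$, compute $\mathcal W(\mathcal Y)$ and delete every $x\in\mathcal Y$ such that
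\begin{equation}\label{eq:delete}
|\ip wx|>2^{H/2}|\ip w{x_0}|\quad\text{for some }w\in\mathcal W(\mathcal Y).
\end{equation}
If nothing is deleted, stop without output. When $\kappa=0$, output $\hat L$.

For the analysis, generate the lists $\mathcal W(\mathcal Y)$ in advance for all $2^{n^3}$ subsets of $\mathcal X$, independently of $x_0$. For a fixed $w$, the event $|\ip w{x_0}|<2^{-H/2}|P_{L^*}w|$ has probability at most $2^{-H/2}=2^{-2n^3}$. So, except with probability $o(1)$, it occurs for no vector in any list. A unit vector $x\in L^*$ has $|\ip wx|\le|P_{L^*}w|$, so no point of $L^*$ is ever deleted.

Also $|x_0|\le n$ except with probability $o(1)$. A vector satisfying~\eqref{eq:witness} then has $|\ip w{x_0}|\le6n$, so~\eqref{eq:delete} deletes at least one point in each round. After at most $n^3$ rounds the output is exactly $L^*$.

One run of this procedure thus uses $e^{O(T)}$ points and operations. It outputs any given subspace of weight at least $\alpha$ with probability at least $\alpha/2$.

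\subsubsection*{Step 4: Conclusion}

Use half of the data for $R\ge Ne^{-O(T)}$ independent runs. Keep the outputs that contain at least a fraction $3\alpha/4$ of the other half. There are at most $1/\alpha$ subspaces of weight at least $\alpha$, and all of them are found except with probability $\alpha^{-1}e^{-\alpha R/2}$. By Hoeffding's inequality, all the observed fractions differ from the true weights by less than $\alpha/4$, except with probability $2Re^{-c\alpha^2N}$. This proves Theorem~\ref{thm:main} for a sufficiently large $C$. On the same event, under the hypotheses of Theorem~\ref{thm:l0}, the output with the largest observed fraction is $L_1^*$. \qed

\section{Discussion}\label{sec:disc}

Under spherical symmetry, the cost of finding a subspace is governed by its own weight and by the ambient dimension alone. We close with three limitations of this result.

\subsection{Components of Lower Dimension}

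The model allows competing components of any dimension at least $d$. This enters essentially in~\eqref{eq:pack}, because a component of smaller dimension has a larger normal space and its branches would multiply faster. Allowing all lower-dimensional components would change the problem, since every distribution on the sphere that is invariant under $x\mapsto-x$ is a mixture of measures $\mu_L$ with $\dim L=1$.

\subsection{Noise and Finite Precision}

Our theorems concern noiseless inliers and exact real arithmetic. Propositions~\ref{prop:local} and~\ref{prop:branch} use only queries of inverse polynomial tolerance, but the final certification uses exponentially fine comparisons. We have not proved an efficient analogue of the near recovery result~\cite[Theorem~1.2]{LZ}.

\subsection{The Size of the Exponent}

The exponent $C$ comes mainly from the rounding in Lemma~\ref{lem:round}, and we have made no attempt to reduce it. It would be interesting to know the least sample size at which recovery in polynomial time is possible.

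\appendix
\section{Supplementary Details}

\subsection{Proof of Lemma~\ref{lem:form}}

Let $\ell(z)=\ip bz$ and $q(z)=\frac12z^\top Sz$, and let $u_j$ be the part of degree $j$ of $e^{\ell+q}$. Euler's identity gives $ju_j=\ell u_{j-1}+2qu_{j-2}$. By~\eqref{eq:mult}, induction and~\eqref{eq:phi}, we get $\|u_j\|^2\le C^j\Phi_j(\rho)$.

For $f\in\cP_k$, the polynomial $z\mapsto\E f(z+\xi)$ equals $e^{\ell(\partial)+q(\partial)}f$. Its part of degree $j$ is $F_j=u_{k-j}(\partial)f$, and $\|F_j\|^2\le C^k\Phi_k(\rho)\|f\|^2$ by~\eqref{eq:prod}. Expanding $f(b+\Theta g)$ in Hermite polynomials of $g$ gives
\[
\E|f(\xi)|^2=\sum_{j=0}^k\frac1{j!}\bigl|\E\nabla_g^jf(b+\Theta g)\bigr|^2=\sum_{j=0}^k\|F_j\circ\Theta\|^2 .
\]
The $j$-th term is a form in $f$ with operator norm at most $(3\tau)^jC^k\Phi_k(\rho)$. Its rank is at most $2\binom{p+j}j$, because $F_j\circ\Theta$ is a complex polynomial of degree $j$ in $p$ variables. Finally,
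\[
\tau^{8j}\binom{p+j}j\le\prod_{i\le j}\Bigl(1+\frac{\tau^8p}i\Bigr)\le e^k\Phi_k(\tau^8p).
\]
Summing over $j$ proves both bounds. \qed

\subsection{Proof of Lemma~\ref{lem:dict}}

Let $u_k=h^k/k!$, so that $\|u_k\|\le e^{O(T)}$ by~\eqref{eq:power}. Let $\eta=A^{-C_0}$, where $C_0$ is chosen at the end. The constants in $O(T)$ below do not depend on $C_0$. Put $\cV_0=\{1\}$ and $\varepsilon_k=\dist(u_k,\Sp\cV_k)$. We construct $\cV_k$ from $\cV_{k-1}$ in two steps.

\emph{Extension.} Multiply the members of $\cV_{k-1}$ by all monomials of degree $r$. Let $\tilde u$ be $h/k$ times the projection of $u_{k-1}$ onto $\Sp\cV_{k-1}$. It is a combination of these products whose coefficient vector has norm $e^{O(T)}$. By~\eqref{eq:mult},
\[
\|u_k-\tilde u\|\le C\sqrt{1+B^2T/k}\;\varepsilon_{k-1}.
\]
Estimate the Gram matrix of the products to within $\eta^2$ in operator norm. This can be done by sampling $\zeta$, since hypercontractivity bounds the variances. Keep the eigenvectors with eigenvalue at least $\eta$, and divide each by the square root of its eigenvalue. The resulting polynomials $f_1,\dots,f_l$ have Gram matrix within $\eta$ of the identity, and $\tilde u$ is within $e^{O(T)}\sqrt\eta$ of their span.

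\emph{Compression.} Let $a_i=\ip{f_i}{u_k}$. Then $\sum_ia_if_i$ is within $\eta\|u_k\|$ of the projection of $u_k$ onto the span of the $f_i$. By (i) and (ii), the matrix $\mathsf M=(M_k[f_i,f_j])$ satisfies
\[
aa^\top\preceq A\,\mathsf M,\qquad\|\mathsf M\|_8\le2A .
\]
By (iii), we can estimate $\mathsf M$ to within $\eta$ in operator norm. Take orthonormal eigenvectors of the estimate with eigenvalue at least $2\eta$, and let $\cV_k$ consist of the corresponding combinations of the $f_i$. There are at most $(2A/\eta)^8$ of them, and their Gram matrix is within $\eta$ of the identity. On the span of the discarded eigenvectors we have $\mathsf M\preceq3\eta I$. So the component of $a$ in that span has norm at most $\sqrt{3A\eta}$.

Altogether,
\[
\varepsilon_k\le C\sqrt{1+B^2T/k}\;\varepsilon_{k-1}+e^{O(T)}\sqrt{A\eta}.
\]
By~\eqref{eq:phi}, $\varepsilon_k\le e^{O(T)}\sqrt{A\eta}$ for all $k\le T$. This is at most $e^{-B'T}$ for large $C_0$. The families are evaluated recursively in $k$, so the cost, the size and the inverse tolerance are bounded by a power of $A$. \qed

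\subsection{Proof of Lemma~\ref{lem:round}}

We first show that a polynomial correlated with $h^T$ yields an element correlated with $h$.

\begin{lemma}\label{lem:weak}
For every $B\ge1$ there is $0<c<1$ with the following property. Suppose that $h\in\cP_r$ and $0\ne f\in\cP_{rT}$ satisfy
\[
|h|\le B\sqrt T,\qquad\|h\|_\op\le c,\qquad|\ip f{h^T/T!}|\ge e^{-BT}\|f\| .
\]
From evaluations of $f$ one can guess $h'\in\cP_r$ with $|h'|\le\sqrt T$ and $h'\cdot h\ge cT$.
\end{lemma}

\begin{proof}
The procedure will be invariant under scaling of $f$, so let $\|f\|=1$. Let $z_1\sim N(0,I/4)$ and $z_2\sim N(0,I/2)$ be independent. For real $a$ put
\[
\Psi(a)=\E|f(a+z_1+iz_2)|^2>0 .
\]
Define $Y=Y(a)\in\cP_r$ by $q\cdot Y=q(\partial)\Psi(a)/\Psi(a)$ for $q\in\cP_r$. Gaussian integration by parts in $z_1$ writes $q(\partial)\Psi(a)$ as the expectation of $|f|^2$ times a centered linear or quadratic form in $z_1$. By~\eqref{eq:holder} and~\eqref{eq:hw},
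\begin{equation}\label{eq:Y}
|q\cdot Y|\le C_0(\sqrt T|q|+T\|q\|_\op)\qquad\text{for all }q\text{ and }a,
\end{equation}
with a universal $C_0\ge1$.

Let $\E_t$ be the expectation over $a\sim N(th,I/4)$ if $r=1$, and over $a\sim N(0,I/4+th)$ if $r=2$. Here $0\le t\le t_0=e^{B+1}$, and we take $c\le1/(8t_0)$. The function $\vartheta(t)=\E_t\Psi$ satisfies
\[
\vartheta(0)=1,\qquad\vartheta'(t)=\E_t\,h(\partial)\Psi,\qquad
\vartheta(t)\ge|\E_t\E f(a+z_1+iz_2)|^2=t^{2T}\ip f{h^T/T!}^2 .
\]
Hence $\vartheta(t_0)\ge e^{2T}$. Apply the mean value theorem to $\log\vartheta$ after the last time at which $\vartheta=1$. We find $t$ with $\vartheta(t)\ge1$ and $\vartheta'(t)\ge(2T/t_0)\vartheta(t)$. So $\Xi=(h\cdot Y-T/t_0)\Psi$ satisfies $\E_t\Xi\ge T/t_0$.

By~\eqref{eq:Y} and hypercontractivity, $\E_0\Xi^4\le e^{O(T)}$. The likelihood ratio of the laws at times $t$ and $0$ has second moment $e^{4t^2|h|^2}$ or $\det(I-16t^2h^2)^{-1/2}$, where $h^2$ here denotes the matrix square. In both cases it is $e^{O(T)}$. H\"older's inequality gives $T/t_0\le e^{O(T)}\Pr_0(\Xi>0)^{1/4}$. Thus a draw of $a\sim N(0,I/4)$ satisfies $h\cdot Y>T/t_0$ with probability $e^{-O(T)}$.

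We can estimate $Y(a)$ to within $1/(2Bt_0)$ by sampling $z_1$ and $z_2$, since by hypercontractivity the integrands have $L^2$ norm at most $e^{O(T)}\Psi(a)$. We keep the name $Y$ for the estimate. It satisfies $h\cdot Y\ge T/(2t_0)$, and it satisfies~\eqref{eq:Y} after $C_0$ is increased by $1$.

If $r=1$, then~\eqref{eq:Y} gives $|Y|\le C_0\sqrt T$, and we return $Y/C_0$. If $r=2$, let $Y'$ be obtained from $Y$ by clipping its eigenvalues to $[-1,1]$. With $\|\cdot\|_*$ the nuclear norm, \eqref{eq:Y} gives
\[
|Y'|^2+\|Y-Y'\|_*=Y'\cdot Y\le C_0(\sqrt T|Y'|+T).
\]
Hence $|Y'|\le2C_0\sqrt T$ and $\|Y-Y'\|_*\le3C_0^2T$. For small $c$ it follows that $h\cdot Y'\ge T/(2t_0)-3cC_0^2T\ge T/(4t_0)$. We return $Y'/(2C_0)$.
\end{proof}

We now prove Lemma~\ref{lem:round}. Let $c_1<1$ be a constant specified below, and put $c=c_1/2$. We maintain an estimate $\hat h$, initially $0$, in the convex set
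\[
\mathcal K=\{q\in\cP_r:|q|\le B\sqrt T,\ \|q\|_\op\le c\},
\]
which contains $h$. Suppose that $|h-\hat h|>\epsilon\sqrt T$, and write
\[
u=\frac{(h-\hat h)^T}{T!}=\sum_{k=0}^T\frac{h^k}{k!}\,\frac{(-\hat h)^{T-k}}{(T-k)!}.
\]
By~\eqref{eq:power}, $\|u\|^2\ge(\epsilon^2/2)^T$. Replace each $h^k/k!$ by its projection onto $\Sp\cV_k$. By~\eqref{eq:prod} and~\eqref{eq:power}, this changes $u$ by at most $\|u\|/2$, provided $B'$ is large in terms of $B$ and $\epsilon$.

The resulting polynomial has inner product at least $\|u\|^2/2$ with $u$. It has the form $\sum_ja_jf_j$, where each $f_j$ is a member of some $\cV_k$ multiplied by $\hat h^{T-k}$, and $\sum_j|a_j|\|f_j\|\le e^{O(T)}$. So some nonzero $f_j$ satisfies
\[
|\ip{f_j}u|\ge e^{-B_1T}\|f_j\|,
\]
where $B_1\ge2B$ depends only on $B$, $\epsilon$ and $B''$. Let $c_1$ be the constant of Lemma~\ref{lem:weak} for $B_1$.

Choose $j$ at random and apply Lemma~\ref{lem:weak} to $f_j$ and $h-\hat h$. This guesses $h'$ with $|h'|\le\sqrt T$ and $h'\cdot(h-\hat h)\ge c_1T$. Replace $\hat h$ by the Euclidean projection of $\hat h+c_1h'$ onto $\mathcal K$. This decreases $|h-\hat h|^2$ by at least $c_1^2T$. The desired accuracy is therefore reached after at most $B^2/c_1^2$ successful rounds. We choose the number of rounds at random in this range. The whole procedure is a bounded number of successive guesses, and hence is a guess. \qed

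\end{document}
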